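# Optimal Scaled-Codebook Quantization from a Telescoping Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider least-squares quantization of $N$ sorted real numbers with a sorted codebook of $K\ge2$ entries that may be multiplied by a positive scale. Idelbayev et al. showed that a global optimum can be found in $\mathcal O(NK\log K)$ time and $\mathcal O(N)$ memory. Their proof, like the later ones known to us, follows the assignments of the datapoints as the scale varies. We give a shorter proof in which one telescoping sum eliminates the assignments. It expresses the error as the minimum of at most $NK$ explicit quadratics, which can be minimized one at a time. The argument works in unit-cost real arithmetic and yields a global minimizer whenever one exists. It needs no assumption on signs, symmetry, spacing or ties.

## 1. Introduction

Neural networks are commonly compressed by storing each weight as an entry of a small fixed codebook, together with one scale shared by many weights. Choosing this scale is a nonconvex problem, and alternating between the scale and the rounded weights may stop at a local minimum.

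Formally, let $w_1\le\dots\le w_N$ be real datapoints and let $\mathcal C=\{c_1<\dots<c_K\}\subset\mathbb R$ be a codebook with $K\ge2$. Writing $q_n$ for the entry assigned to $w_n$, we want to solve

$$
\min_{\alpha>0,\ \mathbf q\in\mathcal C^N}\ \sum_{n=1}^N (w_n-\alpha q_n)^2 . \tag{1}
$$

Binary, ternary, INT8 and powers-of-two quantization all have this form. The minimum need not be attained: for $\mathbf w=(-1)$ and $\mathcal C=\{1,2\}$, a smaller scale is always better. We reprove the main result of Idelbayev et al. [1] with this exception made explicit. Arithmetic operations and comparisons have unit cost and, as in [1], the input is already sorted.

**Theorem 1.1.** *For any sorted $\mathbf w$ and $\mathcal C$ as above, Algorithm 1 returns a global minimizer of (1) whenever one exists. It runs in $\mathcal O(NK\log K)$ time and uses $\mathcal O(\min(N,K))$ memory besides its input and its $N+1$ output numbers. If there is no minimizer, the infimum is $\|\mathbf w\|^2$ and is approached as $\alpha\to0$.*

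Our contribution is the proof, since the algorithm is a variant of the known sweep. The observation behind it is that the minimum of a sequence that falls and then rises can be written down without knowing where it occurs. Sections 3–4 contain the complete argument, and section 5 gives examples.

## 2. Related work

Alternating optimization of scalar quantizers goes back to Lloyd [2]. Exact solutions of (1) were given by Rastegari et al. [3] for $\mathcal C=\{-1,1\}$, and by Carreira-Perpiñán and Idelbayev [4] and Yin et al. [5] for $\mathcal C=\{-1,0,1\}$.

### 2.1. Proofs that track the assignments

Ryan et al. [6] solved the case of symmetric uniform codebooks, in the setting of noncoherent detection. They sort the scales at which a rounding changes and update two running sums. Idelbayev et al. [1] treated arbitrary codebooks and produced these scales in order with a heap. Related searches over the roundings appear in Gao et al. [7], Zadeh and Constantinides [8], and Amboage et al. [9].

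Wei et al. [10] describe the sweep for arbitrary codebooks, with attention to signs and ties. Using a unit-cost floor operation, they also obtain linear time on unsorted data for each fixed codebook, with constants that depend on its size and spacing. We do not reprove that result.

The proofs in [1, 6, 10] follow a path of assignments. For a general codebook, such a proof has to establish:

1. the assignment at which the path starts;
2. which datapoints cross which midpoints, and in which direction;
3. that the scored states are valid assignments, also when crossings coincide;
4. that the path meets an optimal assignment.

In [1] this goes through a midpoint rule, fixed-point conditions, a count of the regions of constant assignment, and a comparison of neighboring regions. That text divides by midpoints as though they were positive and assumes that only one datapoint moves at each boundary. Both points can be repaired with further cases; compare [10, sec. 2.2].

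Our proof has none of these four steps. It replaces them with identity (2) and the inequality $|x|\ge\pm x$. Its candidates need not come from assignments at all (sec. 5).

### 2.2. Borrowed ingredients

The breakpoints and running sums are those of [1, 6], and the heap merge is that of [1]. Scanning the prefixes of a sorted list is how [4, 5] solve the ternary case. Minimizing each piece of a lower envelope without restricting it to its own interval is a familiar device, used for example by Liu and Jiang [11].

Identity (2) is the elementary formula for the total variation of a unimodal sequence. A telescoping sum over the levels of a uniform grid is used by von Berg et al. [12] to study the expected error. We are not aware of an earlier use of (2) to solve (1).

## 3. Characterization of the optimum

The terms of (1) are independent once $\alpha$ is fixed, so the problem is to minimize

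$$
E(\alpha)=\sum_{n=1}^N\min_k\,(w_n-\alpha c_k)^2,\qquad \alpha>0 .
$$

### 3.1. Eliminating the assignments

For $k<K$, put $d_k=c_{k+1}-c_k>0$ and $m_k=(c_k+c_{k+1})/2$. Fix $w\in\mathbb R$ and $\alpha>0$, and let $e_k=(w-\alpha c_k)^2$. Then

$$
e_{k+1}-e_k=2\alpha d_k(\alpha m_k-w).
$$

Since $m_k$ increases with $k$, every negative difference precedes every positive one. The sequence therefore falls from $e_1$ to its minimum and then rises to $e_K$, where either phase may be empty. Adding the fall and the rise gives

$$
\sum_{k=1}^{K-1}|e_{k+1}-e_k|=e_1+e_K-2\min_k e_k . \tag{2}
$$

Solving for the minimum and summing over the datapoints, we obtain $E(\alpha)=\|\mathbf w\|^2-\alpha\,G(\alpha)$, where

$$
G(\alpha)=(c_1+c_K)\sum_{n=1}^N w_n-\frac N2\,(c_1^2+c_K^2)\,\alpha+\sum_{n=1}^N\sum_{k=1}^{K-1}d_k\,|w_n-\alpha m_k| . \tag{3}
$$

### 3.2. Eliminating the absolute values

A term of the double sum is constant if $m_k=0$. Otherwise it equals $\lambda|t-\alpha|$, with *breakpoint* $t=w_n/m_k$ and *weight* $\lambda=d_k|m_k|>0$. List all breakpoints, including negative and repeated ones, as $t_1\le\dots\le t_M$, where $M\le N(K-1)$. Collecting the remaining terms of (3) into $a-b\alpha$, we have

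$$
G(\alpha)=a-b\alpha+\sum_{j=1}^M\lambda_j\,|t_j-\alpha| .
$$

For $i=0,\dots,M$, define the numbers $A_i$ and $B_i$ by

$$
A_i-B_i\alpha=a-b\alpha-\sum_{j\le i}\lambda_j(t_j-\alpha)+\sum_{j>i}\lambda_j(t_j-\alpha). \tag{4}
$$

Because $|x|\ge\pm x$, we have $G(\alpha)\ge A_i-B_i\alpha$ for every $i$. Equality holds when $i$ is the number of breakpoints below $\alpha$. Hence, for every $\alpha>0$,

$$
E(\alpha)=\min_{0\le i\le M}P_i(\alpha),\qquad P_i(\alpha)=\|\mathbf w\|^2-A_i\alpha+B_i\alpha^2 . \tag{5}
$$

### 3.3. Optimal scale

By (5), it is enough to minimize each $P_i$ over the whole half-line and keep the best result.

**Lemma 3.1.** *If some $A_i$ is positive, choose $i$ to maximize $A_i^2/B_i$ among such indices. Then $\alpha=A_i/(2B_i)$ minimizes $E$. If no $A_i$ is positive, then $E$ is constant or strictly increasing, and tends to $\|\mathbf w\|^2$ as $\alpha\to0$.*

*Proof.* We have $P_i\ge E\ge0$ on $(0,\infty)$. Letting $\alpha\to\infty$ shows that $B_i\ge0$, and that $B_i>0$ if $A_i>0$.

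If $A_i>0$, then $P_i$ attains its minimum $\|\mathbf w\|^2-A_i^2/(4B_i)<\|\mathbf w\|^2$ at $A_i/(2B_i)>0$. If $A_i\le0$, then $P_i$ starts from $P_i(0)=\|\mathbf w\|^2$ and is constant or strictly increasing. Both claims now follow from (5). □

## 4. Optimal algorithm

Comparing coefficients in (4) gives

$$
A_0=a+\sum_j\lambda_jt_j,\qquad B_0=b+\sum_j\lambda_j, \tag{6}
$$

$$
A_i=A_{i-1}-2\lambda_it_i,\qquad B_i=B_{i-1}-2\lambda_i . \tag{7}
$$

Algorithm 1 runs this recurrence, selects the scale of Lemma 3.1, and rounds the data once at the end. If no $A_i$ is positive, it keeps $\alpha=1$. By the lemma, either this scale is optimal, or there is no minimizer and the infimum is $\|\mathbf w\|^2$.

**Algorithm 1.** Optimal quantization of $\mathbf w$ with the scaled codebook $\mathcal C$.

```
function QUANTIZE(w, C)
    (A, B) ← (A₀, B₀) from eq. (6)
    best ← 0,  α ← 1
    for i = 0 … M do
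        if i > 0 then
            (t, λ) ← next breakpoint in sorted order, and its weight
            A ← A − 2λt,  B ← B − 2λ
        if A > 0 and A²/B > best then
            best ← A²/B,  α ← A/(2B)
    for n = 1 … N do
        qₙ ← an entry c of C minimizing |wₙ − αc|
    return α, q
```

**Implementation details and runtime.** The sums in (6) do not depend on the order of the breakpoints. Computing them, running (7), and rounding by exhaustive search each take $\mathcal O(NK)$ time and constant working memory.

It remains to produce the breakpoints in order. For fixed $k$ with $m_k\ne0$, the sequence $w_1/m_k,\dots,w_N/m_k$ is monotone. Reading each such sequence from its smaller end gives fewer than $K$ sorted lists, whose entries can be computed on demand. Keep the first unread entry of each list, with its indices $(n,k)$, in a binary min-heap [13, ch. 6]. Extracting the minimum and inserting its successor, if any, yields the next breakpoint in $\mathcal O(\log K)$ time. The total is $\mathcal O(NK\log K)$ time and $\mathcal O(K)$ working memory.

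### 4.1. Improving the memory for large codebooks

If $K>N$, we merge along the other index. For fixed $n$, the ratio $w_n/m_k$ is monotone in $k$ over the negative midpoints, and again over the positive ones. This gives at most $2N$ sorted lists, so the heap has size $\mathcal O(N)$ and the time bound still holds. This completes the proof of Theorem 1.1. □

## 5. Examples

These examples are illustrations and are not used in the proof.

### 5.1. Binary and ternary codebooks

For $\mathcal C=\{-1,1\}$, formula (3) reads $G(\alpha)=2\sum_n|w_n|-N\alpha$. There are no breakpoints, and for $\mathbf w\ne\mathbf 0$ we get the scale $\frac1N\sum_n|w_n|$ of [3].

For $\mathcal C=\{-1,0,1\}$, it reads

$$
G(\alpha)=\sum_n\max(2|w_n|-\alpha,\,0)=\max_{0\le r\le N}\,(2S_r-r\alpha),
$$

where $S_r$ is the sum of the $r$ largest magnitudes. For $\mathbf w\ne\mathbf 0$, an optimal scale is $S_r/r$ with $r\ge1$ maximizing $S_r^2/r$, as in [4, 5].

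### 5.2. Ties and negative breakpoints

Take $\mathbf w=(-1,1,3)$ and $\mathcal C=\{0,1,2\}$, so that $a=b=6$. The algorithm computes the following values.

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $t_i$ | | $-2$ | $-2/3$ | $2/3$ | $2$ | $2$ | $6$ |
| $\lambda_i$ | | $1/2$ | $3/2$ | $3/2$ | $1/2$ | $3/2$ | $1/2$ |
| $A_i$ | 12 | 14 | 16 | **14** | 12 | 6 | 0 |
| $B_i$ | 12 | 11 | 8 | **5** | 4 | 1 | 0 |

The best index is $i=3$, which gives $\alpha=7/5$, $\mathbf q=(0,1,2)$ and error $6/5$. Two breakpoints coincide although the datapoints are distinct, and either order is allowed.

The quadratic $P_1$ is not the loss of any assignment, because $B_1=11$ is not a sum of three numbers from $\{0,1,4\}$. This does no harm: $P_1\ge E$ still holds, and the proof uses only (5).

## 6. Conclusion

We have given a short proof that, for sorted inputs, a minimizer of (1) can be found in $\mathcal O(NK\log K)$ time and $\mathcal O(N)$ memory whenever one exists. A telescoping sum puts the error in closed form, and choosing signs turns it into a minimum of quadratics. Fixed points, regions of constant assignment and tie-breaking rules are no longer needed, and the only remaining algorithmic step is a merge of sorted lists.
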